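# Douglas-Rachford method for the feasibility problem involving a closed set and a ball

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Douglas-Rachford algorithm for an arbitrary closed set $A$ and a closed ball $B$ with centre $c$ and radius $r$ in a Euclidean space, reflecting in $A$ first. Suppose that $\operatorname{dist}(c,A)\le \frac{2\sqrt2}{3}r$. Then, from every starting point, the iterates are bounded and the distances from their shadows on $A$ to $B$ are summable. If $A$ is also semialgebraic, the iterates converge and the shadows converge to a point of $A\cap B$. In dimension at least two the constant $\frac{2\sqrt2}{3}$ is best possible: above it, a set of three points can produce an attracting cycle.

**Keywords:** Douglas-Rachford algorithm, global convergence, feasibility problem, non-convex, Lyapunov function.
**Mathematics Subject Classification 2020:** 90C26, 65K05

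## 1 Introduction

The *Douglas-Rachford algorithm (DRA)* looks for a common point of two sets by reflecting in each of them and averaging. It originates in the work of Douglas and Rachford [1], and its convergence for intersecting closed convex sets is due to Lions and Mercier [2].

The method also works on many non-convex problems [3], but its global behaviour is understood only for special pairs of sets. The sphere and the line were studied by Borwein and Sims [4] and by Benoist [5], who constructed a Lyapunov function. Further Lyapunov functions appear in [6, 7], and conditions for finite convergence in [8].

The closest result to ours is that of Aragón Artacho, Borwein and Tam [9]. They pair a half-space with a very general set, for example any compact set that meets it, and show that the shadows (the projections of the iterates onto that set) approach the half-space. They also give cycles when the half-space is replaced by a hyperplane, a slab or a cone.

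Srivastava and Pattanaik [10] give a region of convergence for the unit circle and the unit disc centred at $(1,0)$. Their disc is centred at a point of the circle. We ask whether this fact alone accounts for the convergence. *How close to the centre of a ball must a set come for the DRA to succeed from every starting point, whatever the shape of the set?*

The answer is $2\sqrt2/3\approx0.943$ times the radius. Let $B$ have centre $c$ and radius $r$, let $A$ be a closed subset of a Euclidean space, and reflect in $A$ first, as in [9, 10]. If $\operatorname{dist}(c,A)\le\frac{2\sqrt2}{3}r$, we show that
$$\|x-c\|+\operatorname{dist}(x,A)$$
never increases along the iteration. Under the same condition we deduce the following.

- The distances from the shadows to $B$ are summable, and all cluster points of the shadows lie in $A\cap B$ (Theorem 4.1).
- These distances are at most $\varepsilon r$ after $O(1/\varepsilon)$ steps, with constants depending only on $\|x_0-c\|/r$, where $x_0$ is the starting point (Theorem 4.2).
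- If $A$ is semialgebraic, the iterates and the shadows converge (Theorem 4.3).
- If $A$ is a $C^1$ manifold crossing the boundary of $B$ obliquely, the algorithm terminates (Theorem 4.4).

For every larger value of $\operatorname{dist}(c,A)\le r$, there is a three-point set in the plane for which the algorithm fails on an open set of starting points (Theorem 4.5). As with the model problems in [4, 5, 10], the interest lies in the behaviour of the iteration, since a solution could be found directly by projecting $c$ onto $A$.

Section 2 fixes the notation, and Section 3 divides the steps of the algorithm into three regions. Section 4 contains the results. One proof is given in the appendix.

## 2 Preliminaries and Notations

Let $X$ be a real Hilbert space. Let $A\subset X$ be nonempty and proximinal, that is, every point of $X$ has a nearest point in $A$. Such a set is closed, and in finite dimension every nonempty closed set is proximinal. We write $d_A$ for the distance to $A$ and $P_A(x)$ for the set of nearest points. The problem is
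$$\text{Find}\quad a\in A\cap B, \tag{2.1}$$
where $B$ is a closed ball of positive radius.

The algorithm commutes with translations and dilations, so we take
$$B=\{x:\|x\|\le1\},\qquad P_B(z)=\frac{z}{\max\{1,\|z\|\}}.$$
A *DRA sequence* $(x_n)$, with *shadows* $(a_n)$, is given by
$$a_n\in P_A(x_n),\qquad z_n=2a_n-x_n,\qquad x_{n+1}=x_n-a_n+P_B(z_n). \tag{2.2}$$
The point $x_0$ and the choice of each $a_n$ are arbitrary. We put
$$\rho_n=\|x_n\|,\qquad d_n=d_A(x_n),\qquad \gamma_n=\|z_n\|,\qquad V_n=\rho_n+d_n,$$
and
$$\kappa=\frac{2\sqrt2}{3}=0.9428\ldots,\qquad p=d_A(0).$$
We fix $a^*\in A$ with $\|a^*\|=p$.

When discussing a single step, we drop the index $n$ and write $+$ for $n+1$. The triangle inequality gives
$$\|a\|\le V,\qquad d\le\rho+p,\qquad V\le2\rho+p,\qquad \gamma\le\|a\|+d. \tag{2.3}$$
Since $x_+-a=P_B(z)-z$ and $x_+-(x-a)=P_B(z)$, we also have
$$d_+\le\|x_+-a\|=\max\{\gamma-1,0\},\qquad |\rho_+-d|\le1. \tag{2.4}$$

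## 3 Algorithm

The following assumption holds from now on, except in Section 4.5.

**Assumption 3.1.** *The set $A$ satisfies $p\le\kappa$.*

With $\lambda=1-1/\max\{1,\gamma\}$, one step can be written as
$$x_+=a-\lambda z=\lambda x+(1-2\lambda)a. \tag{3.1}$$
This gives a counterpart of the monotonicity of the shadows for a half-space [9, Proposition 3.4 and Lemma 4.3].

**Lemma 3.1.** *Every step satisfies*
$$\lambda\left(\|a\|^2-\|a_+\|^2\right)\ge(1-2\lambda)\|a_+-a\|^2.$$
*In particular, $\|a_+\|\le\|a\|$ if $\gamma<2$.*

*Proof.* The function $\phi(v)=\|v-a_+\|^2-\|v-a\|^2$ is affine, and $\phi(x_+)\le0\le\phi(x)$. By (3.1),
$$0\ge\lambda\phi(x)+(1-2\lambda)\phi(a)+\lambda\phi(0)\ge(1-2\lambda)\|a_+-a\|^2+\lambda\left(\|a_+\|^2-\|a\|^2\right).$$
If $\gamma<2$, then $0\le\lambda<\frac12$, and the last assertion follows. For $\lambda=0$ we get $a_+=a$. ∎

For $\gamma>1$ we use coordinates adapted to the step. Put $w=z/\gamma$ and write
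$$a-x=\mu w+y\quad\text{with } y\perp w,\qquad \beta=\|y\|,\qquad \xi=\gamma-2\mu.$$
Then
$$x=\xi w-2y,\qquad x_+=(1-\mu)w-y,\qquad a=(\gamma-\mu)w-y, \tag{3.2}$$
so that
$$\rho^2=\xi^2+4\beta^2,\qquad \rho_+^2=(1-\mu)^2+\beta^2,\qquad d^2=\mu^2+\beta^2. \tag{3.3}$$

We divide the pairs $(x,a)$ with $a\in P_A(x)$ into three regions:
$$R_1:=\{\gamma\le1\},\qquad R_2:=\{\gamma>1,\ \mu\le1\},\qquad R_3:=\{\gamma>1,\ \mu>1\}.$$
We call a step *long* if
$$V>1\quad\text{and}\quad V-V_+\ge\frac1{150}\max\Big\{\kappa-p,\ \frac1V\Big\}. \tag{3.4}$$

## 4 Main Results

### 4.1 Descent for the points lying in $R_1$ and $R_2$

**Lemma 4.1.** *If $(x,a)\in R_1$, then $V_+=\rho_+\le V$. If also $V_+\ge1$, then $\rho_+\le\rho$ and $V-V_+\ge\rho_++d-1$.*

*Proof.* Here $x_+=a$, so $V_+=\rho_+=\|a\|\le V$. Moreover $\rho=\|2a-z\|\ge2\rho_+-1$, which gives the other two inequalities. ∎

**Lemma 4.2.** *If $(x,a)\in R_2$, then either $V-V_+\ge d-\mu\ge0$ or the step is long.*

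*Proof.* Put $\sigma=1-\mu\ge0$. By (3.3),
$$(\rho-\xi)(\rho+\xi)=4\beta^2=4(\rho_+-\sigma)(\rho_++\sigma). \tag{4.1}$$

**Case 1.** $\rho-\xi\ge\rho_+-\sigma$. Using (2.4),
$$V_+\le\rho_++\gamma-1\le\rho-\xi+\sigma+\gamma-1=\rho+\mu=V-(d-\mu).$$

**Case 2.** $\rho-\xi<\rho_+-\sigma$. As $\rho\ge|\xi|$, both sides of (4.1) are positive, and
$$2\rho\ge\rho+\xi>4(\rho_++\sigma).$$
Hence
$$V\ge\rho+\mu>2\rho_++2\sigma+\mu\ge2\rho_++1.$$
By (2.3), $V_+\le2\rho_++p$. So $V>1$ and $V-V_+>1-p>\frac1{18}$, and the step is long. ∎

### 4.2 Descent for the points lying in $R_3$

The exact value of $\kappa$ enters in this region. Throughout this subsection $(x,a)\in R_3$, and
$$\nu=\mu-1>0,\qquad \delta=\rho-\rho_+,\qquad s=\rho+\rho_+,\qquad N=\|x_+-a^*\|.$$
Since $d_+\le N$, we have
$$V-V_+\ge D:=\delta+d-N.$$
From (3.3) and the triangle inequality,
$$d^2=\rho_+^2+2\nu+1,\qquad d\ge\nu+1,\qquad N\le\rho_++p,\qquad N+d\le s+2p. \tag{4.2}$$

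**Lemma 4.3.** *Let $K=\left(1+\frac4{3\nu}\right)s-(N+d)$. Then $K>0$ and*
$$D\,(N+d)\ge\frac94(\kappa^2-p^2)\nu+\frac29-\delta K. \tag{4.3}$$

*Proof.* We have $\rho_+\ge\nu$ and $\rho\ge d-p\ge\nu$. Thus $\frac{4s}{3\nu}\ge\frac83>2p$, and $K>0$ by (4.2).

By (3.3), $\delta s=\rho^2-\rho_+^2=\xi^2-\nu^2+3\beta^2$. Therefore
$$\|x+x_+\|^2=(\xi-\nu)^2+9\beta^2=3\delta s+\frac92\nu^2-\frac12(2\xi+\nu)^2.$$
The inequality of arithmetic and geometric means now gives
$$2p\|x+x_+\|\le\frac4{9\nu}\|x+x_+\|^2+\frac94p^2\nu\le\frac{4\delta s}{3\nu}+2\nu+\frac94p^2\nu. \tag{4.4}$$

Because $a$ is a nearest point, $d\le\|x-a^*\|$. Hence
$$N^2+d^2\le\rho^2+\rho_+^2+2p^2+2p\|x+x_+\|.$$
Subtracting $2d^2=2\rho_+^2+4\nu+2$ and using (4.4), we get
$$N^2-d^2\le\Big(1+\frac4{3\nu}\Big)\delta s-\Big(2-\frac94p^2\Big)\nu-2(1-p^2).$$
Here $2=\frac94\kappa^2$ and $2(1-p^2)\ge\frac29$. Since $D(N+d)=\delta(N+d)-(N^2-d^2)$, inequality (4.3) follows. ∎

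It remains to control the term $\delta K$ when $D$ is small.

**Lemma 4.4.** *If $D<\frac1{150}$, then $s<\frac52\nu$ and $\delta K<\frac16$.*

*Proof.* We have $\rho+d=D+\rho_++N$ and $\kappa+\frac1{150}<0.95$. So (4.2) gives
$$\rho+d<2\rho_++0.95. \tag{4.5}$$
Since $0.95^2+0.31^2<1$, the Cauchy-Schwarz inequality gives $d\ge0.95(\nu+1)+0.31\beta$. Also $\rho\ge2\beta$. Substituting these in (4.5),
$$2.31\beta+0.95\nu<2\sqrt{\nu^2+\beta^2}.$$
Squaring, we get
$$1.3361\beta^2+4.389\beta\nu<3.0975\nu^2.$$
The left side exceeds $3.11\nu^2$ when $\beta\ge0.6\nu$. Hence $\beta<0.6\nu$. It follows that $\rho_+^2<1.36\nu^2$, and so $\rho_+<\frac76\nu$.

Next, $d\rho_+\ge\langle x-a,x_+\rangle=\rho_+^2+\nu$, so
$$d-\rho_+\ge\frac{\nu}{\rho_+}>\frac67.$$
Using (4.5) twice more,
$$\delta<0.95-(d-\rho_+)<\frac1{10},\qquad s<3\rho_++0.95-d<3\rho_+-\nu<\frac52\nu.$$
Finally, $N+d=s+2(d-\rho_+)-D$, and therefore
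$$0<K=\frac{4s}{3\nu}-2(d-\rho_+)+D<\frac{10}3-\frac{12}7+\frac1{150}<\frac53.$$
Thus $\delta K<\frac16$, whatever the sign of $\delta$. ∎

**Proposition 4.1.** *Every step from $R_3$ is long.*

*Proof.* We have $V\ge d>1$, so the claim is clear if $D\ge\frac1{150}$. Otherwise Lemmas 4.3 and 4.4, together with $\frac94\kappa>2$, give
$$D\,(N+d)\ge2(\kappa-p)\nu+\frac1{18}.$$
Since $\rho_+<d$, we have $N+d\le s+2<3V$, and so $D\ge\frac1{54V}$. We also have $N+d<\frac52\nu+2$ and $\kappa-p<1$, so
$$D\ge(\kappa-p)\,\frac{2\nu+\frac1{18}}{\frac52\nu+2}\ge\frac{\kappa-p}{36}.$$
This proves (3.4). ∎

### 4.3 Behaviour of the iterates for an arbitrary set

We have shown that $V_+\le V$ in all three regions. To find the limit of $V_n$, put $\eta=\rho_++d-1$, so that
$$V_+-1=(d_+-d)+\eta. \tag{4.6}$$

**Lemma 4.5.** *If $V_+\ge1$, then $0\le\eta\le300V^2(V-V_+)$. If $V_+\ge6$, then the step is long.*

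*Proof.* In $R_1$, Lemma 4.1 gives $V-V_+\ge\eta\ge V_+-1$, which proves both claims.

Outside $R_1$ we have $\rho_++d\ge\|w\|=1$, so $\eta\ge0$. For a long step, (2.4) and (3.4) give
$$\eta\le2d\le2V\le300V^2(V-V_+).$$

By Lemma 4.2 and Proposition 4.1, the only remaining case is a step from $R_2$ with $V-V_+\ge d-\mu$. From $V_+\ge1$ and (2.3) we get $\rho_+\ge\frac{1-p}2>\frac1{36}$. Also $d+\mu\le\rho_++2$ by (2.4). Hence
$$\rho_+-(1-\mu)=\frac{(d-\mu)(d+\mu)}{\rho_++1-\mu}\le\Big(1+\frac2{\rho_+}\Big)(d-\mu)\le73(d-\mu).$$
Adding $d-\mu$ gives $\eta\le74(V-V_+)$. If $V_+\ge6$, then $\rho_+>\frac52$ and $d>\frac32$. So $d-\mu>\frac12$ and the step is long. ∎

Let $m<n$ and $V_n\ge1$. Summing the bound of Lemma 4.5, and then summing (4.6), we obtain
$$\sum_{k=m}^{n-1}\eta_k\le300V_m^3,\qquad \sum_{k=m+1}^{n}(V_k-1)\le d_n+300V_m^3\le301V_m^3. \tag{4.7}$$

**Theorem 4.1.** *Let $A$ be proximinal and $p\le\kappa$. For every DRA sequence, $(V_n)$ is nonincreasing, $(x_n)$ and $(a_n)$ are bounded,*
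$$\sum_n d_B(a_n)<\infty\qquad\text{and}\qquad x_{n+1}-x_n\to0.$$
*Moreover, one of the following holds.*

*(a) Both sequences are eventually equal to one point of $A\cap\operatorname{int}B$.*

*(b) Both sequences converge in norm to one point of $A\cap\partial B$, and $\|x_n\|\ge1$ for all large $n$.*

*(c) The norms $\|a_n\|$ are eventually nonincreasing with limit $1$, and $x_n-(1-t)a_n\to0$ for some $t\in(0,1)$.*

*In particular, if $X$ is finite-dimensional, the shadows have cluster points and all of them lie in $A\cap B$.*

*Proof.* Monotonicity of $(V_n)$ has been proved, and boundedness follows from (2.3).

First observe that (a) holds if $\|a_n\|\le1-\theta$ for some $\theta>0$ and all large $n$. Indeed, (2.3) and (2.4) then give $d_{n+1}\le\max\{d_n-\theta,0\}$. So eventually $x_n=a_n=z_n\in\operatorname{int}B$, and the iteration is stationary. By (2.3), this applies if some $V_m<1$, and then all the claims follow.

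Assume from now on that $V_n\ge1$ for all $n$, which excludes (a). By (4.7), the nonnegative sequences $(\eta_n)$ and $(V_n-1)$ are summable. In particular, $d_B(a_n)\le V_n-1$ is summable. By (4.6), $d_n$ converges to some $t\ge0$, and so $\rho_n\to1-t$. From $d_n\le\rho_n+p$ we get $t\le\frac{1+p}2<1$. Hence
$$\limsup\gamma_n\le\lim\,(V_n+d_n)=1+t<2.$$

By Lemma 3.1, $\|a_n\|$ is eventually nonincreasing. Our first observation then shows that $1\le\|a_n\|\le V_n$ for large $n$, so $\|a_n\|\to1$. Consequently
$$2\langle x_n,a_n\rangle=\rho_n^2+\|a_n\|^2-d_n^2\to2(1-t),$$
which gives $\|x_n-(1-t)a_n\|^2\to0$. Thus $z_n-(1+t)a_n\to0$. Since $P_B$ is nonexpansive and $P_B((1+t)a_n)=a_n/\|a_n\|$ for large $n$, we get
$$x_{n+1}-x_n=P_B(z_n)-a_n\to0.$$
If $t>0$, we have (c).

Let $t=0$. We claim that $\rho_+\le\rho$ whenever $\|a\|\ge1$ and $d\le\frac12$. In $R_1$ this follows from Lemma 4.1. Otherwise put $\alpha=\gamma-\mu$. By (3.2),
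$$\rho^2-\rho_+^2=(\alpha-1)(\alpha+1-2\mu)+3\beta^2.$$
Since $|\mu|\le\frac12$, we have $\alpha>\frac12$ and $0<\alpha+1-2\mu<3(\alpha+1)$. So the right side is nonnegative if $\alpha\ge1$. If $\alpha<1$, it is at least
$$3(\alpha^2-1+\beta^2)=3(\|a\|^2-1)\ge0.$$
This proves the claim.

Therefore $\rho_n$ is eventually nonincreasing with limit $1$. For large $n$ we get $\rho_n\ge1$ and $d_n\le V_n-1$. By (2.3) and (2.4),
$$\|x_{n+1}-x_n\|\le\max\{\gamma_n-1,0\}+d_n\le3(V_n-1).$$
The right side is summable, so $(x_n)$ converges. As $d_n\to0$, we have (b). ∎

**Theorem 4.2.** *Let $A$ be proximinal, $p\le\kappa$ and $0<\varepsilon\le1$. Then $d_B(a_n)\le\varepsilon$ for every*
$$n\ge L+\frac{66000}{\varepsilon},\qquad\text{where}\quad L=150\min\Big\{V_0^2,\ \frac{V_0}{\kappa-p}\Big\}.$$
*The second entry of the minimum is omitted if $p=\kappa$. Also $V_0\le2\|x_0\|+1$.*

*Proof.* A long step lowers $V$ by at least $\frac{\kappa-p}{150}$, and it lowers $V^2$ by at least $V(V-V_+)\ge\frac1{150}$. So there are at most $L$ long steps. By Lemma 4.5, $V_m<6$ for some $m\le L+1$.

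Suppose that $n>m$ and $d_B(a_n)>\varepsilon$. Then $V_n>1+\varepsilon$, and (4.7) gives
$$(n-m)\varepsilon<301\cdot6^3=65016.$$
Hence $n<L+66000/\varepsilon$. The bound on $V_0$ follows from (2.3). ∎

**Remark 4.1.** The constants in Theorem 4.2 are crude, but the order $1/\varepsilon$ cannot be improved uniformly in $A$. Take $X=\mathbb R$, $A=\{0,1+2\varepsilon\}$ and $x_0=1+2\varepsilon$. Then $x_n=x_0-2n\varepsilon$ and $d_B(a_n)=2\varepsilon$ for all $n\le\frac1{4\varepsilon}$.

**Remark 4.2.** Alternating projections can fail even when $p=0$. For $A=\{0,\frac32\}\subset\mathbb R$, the infeasible point $\frac32$ is fixed by $P_AP_B$.

### 4.4 Convergence for semialgebraic sets and for manifolds

**Theorem 4.3.** *Let $X$ be finite-dimensional, let $A$ be closed and semialgebraic, and let $p\le\kappa$. Then every DRA sequence converges to a point $\bar x$, and its shadows converge to a point $\bar a\in P_A(\bar x)\cap B$.*

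This applies, for instance, to finite sets, sparse vectors, matrices of bounded rank and orthogonal groups. The proof is in the appendix.

**Theorem 4.4.** *Let $X$ be finite-dimensional, let $A$ be closed, and let $p\le\kappa$. Suppose that near each $\bar a\in A\cap\partial B$ the set $A$ is a $C^1$ submanifold, and that the radius vector $\bar a$ is neither tangent nor normal to $A$ at $\bar a$. Then every DRA sequence reaches $A\cap B$ in finitely many steps and is constant afterwards.*

*Proof.* Points of $A\cap B$ are stationary for (2.2). Suppose that no $x_n$ lies in $A\cap B$, so that (a) of Theorem 4.1 fails. In case (c), a cluster point $\bar a$ of the shadows satisfies $\bar a\in P_A((1-t)\bar a)$. Then $\bar a$ is normal to $A$, which is excluded. So (b) holds, with some limit $\bar a$.

If $\gamma_n\le1$, then $z_{n+1}=x_{n+1}\in A\setminus B$, and so $\gamma_{n+1}>1$. Hence $\tau_n:=\gamma_n-1>0$ for infinitely many $n$. For these $n$ we have $x_{n+1}=a_n-\tau_nw_n$, with $\tau_n\to0$ and $w_n\to\bar a$. Put
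$$u_n=\frac{a_{n+1}-x_{n+1}}{\tau_n}=w_n+\frac{a_{n+1}-a_n}{\tau_n}.$$
By (2.4), $\|u_n\|\le1$, so $u_n\to u$ along a subsequence.

Each $u_n$ is normal to $A$ at $a_{n+1}$, and $u_n-w_n$ is a rescaled secant of $A$. Since $A$ is $C^1$ near $\bar a$, the vector $u$ is normal and $u-\bar a$ is tangent at $\bar a$. So $u$ is the normal component of $\bar a$, and $\langle u,\bar a\rangle=\|u\|^2>0$.

Now $x_{n+2}=P_B(z_{n+1})-\tau_nu_n$ and $P_B(z_{n+1})\to\bar a$. For large $n$ in the subsequence,
$$\|x_{n+2}\|^2\le1-2\tau_n\langle u_n,P_B(z_{n+1})\rangle+\tau_n^2<1.$$
This contradicts (b). ∎

**Remark 4.3.** In the setting of [10] we have $p=0$, and the two circles cross at $60^\circ$. So the algorithm terminates from every point of the plane and for every choice of projections. This includes the starting points excluded there.

### 4.5 Cycles assuming $p>\kappa$

**Theorem 4.5.** *Let $\dim X\ge2$ and $\kappa<p\le1$. There are a three-point set $A$ with $d_A(0)=p$ and a nonempty open set of starting points from which the DRA sequence converges to a cycle of period two. No shadow of such a sequence lies in $B$.*

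*Proof.* After a dilation, let $B$ have radius $\sqrt2$, and put $q=\sqrt2\,p>\frac43$. Choose $h>0$ with
$$(6q-8)h>2-q^2. \tag{4.8}$$
In orthonormal coordinates on a plane through the origin, set
$$v^\pm=\big(1,\pm(1+2h)\big),\qquad A=\{(q,0),v^+,v^-\},\qquad u^\pm=(-3h,\pm h).$$
Then $d_A(0)=q$, and $v^\pm\notin B$.

The point $u^\pm$ is strictly closer to $v^\pm$ than to $v^\mp$. By (4.8),
$$\|u^\pm-v^\pm\|^2=2+8h+10h^2<q^2+6qh+10h^2=\|u^\pm-(q,0)\|^2.$$
So $P_A=\{v^\pm\}$ near $u^\pm$, and there one step is the map
$$T^\pm(x)=x-v^\pm+P_B(2v^\pm-x).$$
We have $2v^\pm-u^\pm=(2+3h)(1,\pm1)$, whose projection onto $B$ is $(1,\pm1)$. Hence $T^\pm(u^\pm)=u^\mp$.

The derivative of $T^\pm$ at $u^\pm$ fixes $(1,\pm1)$ and multiplies the vectors orthogonal to it by $\theta=1-\frac1{2+3h}\in(0,1)$. Since $(1,1)\perp(1,-1)$, the derivative of $T^-\circ T^+$ at $u^+$ has norm $\theta$. So this map is a contraction of a small ball about $u^+$ into itself. From any point of that ball, $x_{2n}\to u^+$ and $x_{2n+1}\to u^-$, and the shadows alternate between $v^+$ and $v^-$. ∎

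**Remark 4.4.** For an example with integer coordinates, take the disc of radius $\sqrt{50}$ about the origin and $A=\{(7,0),(5,15),(5,-15)\}$. The point $(7,0)$ is interior to the disc, yet the points $(-15,\pm5)$ form an attracting cycle. So the half-space theorem of [9] does not extend to all balls that meet $A$.

## 5 Appendix

Here we prove Theorem 4.3. We use the Kurdyka-Łojasiewicz method in the form developed in [11, 12], which Li and Pong [13] applied to a damped version of the DRA.

Let $f(v)=\frac12(\|v\|^2-1)$ on $A$ and $f=+\infty$ elsewhere. This function is lower semicontinuous and semialgebraic, and it vanishes on the compact set $\Omega=A\cap\partial B$. We use the following fact, which follows from [14] and [12, Theorem 3 and Lemma 6].

*If $\Omega\neq\emptyset$, there are $\theta>0$ and a continuous concave function $\varphi:[0,\theta)\to[0,\infty)$, which is $C^1$ on $(0,\theta)$ with $\varphi'>0$, such that*
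$$\varphi'(f(v))\,\|g\|\ge1 \tag{5.1}$$
*whenever $d_\Omega(v)<\theta$, $0<f(v)<\theta$ and $g$ belongs to the limiting subdifferential $\partial f(v)$.*

*Proof of Theorem 4.3.* Only case (c) of Theorem 4.1 needs attention, and there it suffices to prove that $(a_n)$ converges. In this case $\Omega\neq\emptyset$, $d_\Omega(a_n)\to0$ and $\lambda_n\to\frac t{1+t}\in(0,\frac12)$.

Put $f_n=f(a_n)$ and $\ell_n=\|a_{n+1}-a_n\|$. After discarding finitely many terms, we may assume that for all $n$
$$0<\underline\lambda\le\lambda_n\le\overline\lambda<\tfrac12,\qquad 0\le f_n<\theta,\qquad d_\Omega(a_n)<\theta.$$
Lemma 3.1 gives
$$f_n-f_{n+1}\ge(1-2\overline\lambda)\,\ell_n^2. \tag{5.2}$$
If some $f_n=0$, the shadows are constant from then on. So assume that $f_n>0$ for all $n$.

Define $t_0=\frac12$ and $t_{n+1}=\lambda_n(1+t_n)$, so that $\underline\lambda\le t_n<1$. Put $e_n=x_n-(1-t_n)a_n$. By (3.1),
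$$e_{n+1}=\lambda_ne_n+(1-t_{n+1})(a_n-a_{n+1}),$$
and hence
$$\|e_{n+1}\|\le\tfrac12\|e_n\|+\ell_n. \tag{5.3}$$

The vector $x_n-a_n$ is a proximal normal to $A$ at $a_n$. Therefore
$$\frac{e_n}{t_n}=a_n+\frac{x_n-a_n}{t_n}\in\partial f(a_n),$$
and (5.1) gives $\varphi'(f_n)\|e_n\|\ge\underline\lambda$.

The numbers $\Delta_n=\varphi(f_n)-\varphi(f_{n+1})$ are nonnegative and summable. By concavity, $\Delta_n\ge\varphi'(f_n)(f_n-f_{n+1})$. With $M=1/\big(\underline\lambda(1-2\overline\lambda)\big)$, inequality (5.2) yields $\ell_n^2\le M\Delta_n\|e_n\|$, and so
$$\ell_n\le\tfrac14\|e_n\|+M\Delta_n. \tag{5.4}$$
Combining (5.3) and (5.4),
$$\|e_{n+1}\|\le\tfrac34\|e_n\|+M\Delta_n.$$
Thus $\sum\|e_n\|<\infty$, and then $\sum\ell_n<\infty$ by (5.4). Hence $a_n\to\bar a\in A\cap\partial B$ and $x_n\to\bar x=(1-t)\bar a$. Finally, $\bar a\in P_A(\bar x)$ by the continuity of $d_A$. ∎
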